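\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{Theorem}{Theorem}[section]
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\F}{\mathcal F}
\newcommand{\La}{\mathcal L}
\newcommand{\ev}{\mathrm e}
\newcommand{\od}{\mathrm o}
\newcommand{\sN}{\mathsf N}
\newcommand{\sT}{\mathsf T}
\newcommand{\av}[1]{\langle #1\rangle}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Global Identifiability of Simultaneous Blind Deconvolution and Phase Retrieval from Three Defocused Images}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper proves that simultaneous blind deconvolution and phase retrieval (BDPR) has a unique solution in its physical form, with deterministic chirp masks and an unknown extended source. Images at any three detector positions determine every smooth, zero-free complex field on a circular aperture, together with every exponentially localized source, up to global phase, scale and tilt. No randomness, subspace model or weak-object approximation is used. The same equations describe phase diversity in adaptive optics, where the field is a pure phase. In that case two images suffice under a generic condition on the phase at the rim, and one image does not. Finally, in finite-dimensional subspace models, the least-squares loss of the physical sensing operator grows quadratically away from the ground truth, and Riemannian gradient descent converges locally at a linear rate. The proofs determine the field to infinite order at the rim, recover the source by analytic continuation, and reach the interior through a new unique continuation theorem.
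\end{abstract}

\noindent\textbf{Keywords:} Blind deconvolution, Phase retrieval, Phase diversity, Partial coherence, Identifiability

\section{Introduction}

A detector loses the phase of the light, and an extended source blurs the intensity that remains. Recovering both the specimen and the source from a few defocused images is therefore a problem of simultaneous blind deconvolution and phase retrieval (BDPR). Jingshan et al.~\cite{jingshan} demonstrated such a recovery experimentally. Li et al.~\cite{ltw} formulated it as the recovery of a rank-one tensor from structured linear measurements.

Liang et al.~\cite{liang} set out to understand the optimization landscape of this problem. They replaced the structured measurements by a subgaussian surrogate, for which they proved local linear convergence of Riemannian gradient descent (RGD), and they left the original problem open. For the original problem, even the first question about the landscape is unanswered: \emph{is a pair that fits the images exactly the true field and the true source?} Other work on BDPR uses random subspaces~\cite{ahmed} or coded masks~\cite{pinilla}, and a defocus stack provides neither.

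The same question arises in adaptive optics. Read the field as an aberrated pupil and the source as an incoherent scene. The BDPR equations then become those of \emph{phase diversity}, developed by Gonsalves~\cite{gonsalves} and Paxman et al.~\cite{paxman}. This method has been used for four decades to estimate a wavefront and an unknown scene from two or three images. Explicit solutions exist for small aberrations~\cite{andrei}. We know of no theorem showing that finitely many images determine a general wavefront together with an unknown scene.

Most existing uniqueness results concern a known point source. Hoenders~\cite{hoenders} and Drenth et al.~\cite{drenth} studied two defocused images in one dimension. Foley and Butts~\cite{foley} treated phases spanned by nine Zernike polynomials. Jaming~\cite{jaming} and Pineau et al.~\cite{pineau} studied fractional Fourier and Schr\"odinger data. Maretzke~\cite{maretzke} proved uniqueness from one hologram with a known reference beam. Chimitt et al.~\cite{chimitt} obtained almost sure uniqueness for discrete pupils without central symmetry. Under partial coherence, Gureyev et al.~\cite{gureyev} used the axial derivative of the intensity, and Hohage et al.~\cite{hohage} used intensity correlations. Finitely many images supply neither quantity.

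In this work, we answer the question for the two-dimensional Fresnel model with a circular aperture. Our contributions are the following.
\begin{itemize}
\item Any three images determine the source and the complex field (Theorem~\ref{thm:three}). The field may have zeros inside the aperture, provided its winding number on the rim is known. This proviso cannot be removed by adding images.
\item Two images determine the source and a pure-phase field, under either an explicit or a generic condition at the rim (Theorem~\ref{thm:two}). This is the classical setting of phase diversity, and the number two is optimal.
\item In finite-dimensional subspace models, the loss of the physical sensing operator has quadratic growth and a nondegenerate Hessian modulo global phase (Theorem~\ref{thm:land}). This gives stability under noise and local linear convergence of RGD, without a restricted isometry hypothesis.
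\end{itemize}

Several ideas in the proofs have a history. Eliminating the source by comparing the spectra of two images is standard in phase diversity~\cite{gonsalves}. Working inward from the edge of an autocorrelation goes back to~\cite{drenth}, and the tails that we use are edge diffraction waves~\cite{keller}. Boundary determination followed by analytic continuation is familiar from Kohn and Vogelius~\cite{kv}. Our unique continuation argument borrows from Wiman--Valiron theory~\cite{hayman} the idea of studying an entire function near a point of weighted maximum modulus.

{\bf Notation:} $D$ is the closed unit disc in $\RR^2$, and its boundary is called the rim. We use polar coordinates $(r,\theta)$ and write $e_\theta=(\cos\theta,\sin\theta)$. Functions in $C^\infty(D)$ are smooth up to the rim and are extended by zero. Such a function is \emph{flat} if it vanishes to infinite order on the rim. We put $\tilde f(u)=\overline{f(-u)}$, and $f^\ev,f^\od$ denote the even and odd parts of $f$ under $u\mapsto-u$. On the rim this map is $\theta\mapsto\theta+\pi$, and a prime denotes $\partial_\theta$.

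\section{Preliminaries}

For compactly supported $f$, let $\La f(\lambda)=\int f(u)e^{\lambda\cdot u}du$ and $\F f(v)=\La f(-iv)$. We use three classical facts.

\emph{Edge expansions.} For $f\in C^\infty(D)$ there are smooth functions $\mathcal E_kf$ on the rim, with
\[
\mathcal E_0f=f,\qquad \mathcal E_1f=\tfrac12f_{\theta\theta}-f_r-\tfrac38f,
\]
such that the series $S_f(R,\theta)=\sqrt{2\pi}\,e^RR^{-3/2}\sum_{k\ge0}R^{-k}\mathcal E_kf(\theta)$ satisfies
\begin{equation}\label{eq:edge}
\La f(Re_\theta)\sim S_f(R,\theta),\qquad
\F f(\rho e_\theta)\sim S_f(-i\rho,\theta)+S_f(i\rho,\theta+\pi)
\end{equation}
as $R,\rho\to+\infty$. These expansions are uniform in $\theta$. They can be differentiated termwise, also in any smooth parameter of $f$. They follow from Laplace's method and stationary phase~\cite[Section 7.7]{hormander}. To check $\mathcal E_1$, integrate by parts in $r$ at the angle $\theta+\epsilon$, which gives
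\[
e^{R\cos\epsilon}\Big[\frac{f}{R\cos\epsilon}-\frac{f+f_r}{(R\cos\epsilon)^2}+\cdots\Big].
\]
Then apply $\int e^{R\cos\epsilon}h(\epsilon)d\epsilon\sim\sqrt{2\pi/R}\,e^R[h(0)+(h''(0)/2+h(0)/8)/R+\cdots]$.

\emph{Support.} If $f\in C_c^\infty(\RR^2)$, $c>0$, and $|\La f(\lambda)|\le Ce^{c|\lambda|}$ for all real $\lambda$, then $f$ is supported in $cD$. Indeed, the Phragm\'en--Lindel\"of and Paley--Wiener theorems, applied to $\zeta\mapsto\La f(\zeta e_\theta)$, show that $f$ integrates to zero over every line missing $cD$. The support theorem for the Radon transform~\cite{helgason} gives the claim.

\emph{Two constants.} Let $F$ be holomorphic near the closed unit disc in $\CC$. Suppose that $\log|F|\le A$ on $[-1,1]$ and $\log|F|\le A+B$ on the disc, where $B\ge0$. Then
\begin{equation}\label{eq:two}
\log|F(z)|\le A+2B|z|,
\end{equation}
because in each half-disc the arc has harmonic measure $\frac2\pi|\arg\frac{1+z}{1-z}|\le2|z|$.

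\section{Problem Formulation}

The model of~\cite{ltw,liang} is $\mathbf y_i=|\mathbf F(\mathbf x\odot\mathbf g_i)|^2\circledast(\mathbf P_i\mathbf s)$, where $\mathbf g_i$ is a chirp and $\mathbf P_i$ rescales the source. We work with the continuous two-dimensional optical model behind it. A thin specimen $x$ is lit by mutually incoherent plane waves $e^{i\xi\cdot u}$, whose power is distributed according to a measure $s$. In dimensionless units, the intensity at distance $z$ and detector point $p$ is
\[
\frac1{(2\pi z)^2}\int\Big|\int x(u)e^{i\xi\cdot u}e^{i|p-u|^2/(2z)}du\Big|^2ds(\xi).
\]
As a function of $p$, this is the coherent image convolved with the source dilated by $z$. Put $t=1/z$ and $v=p/z$, and drop the known prefactor. The image becomes
\begin{equation}\label{eq:model}
y_t(x,s)=|\F(xg_t)|^2*s,\qquad g_t(u)=e^{it|u|^2/2}.
\end{equation}
We allow every real $t$. Equation~\eqref{eq:model} is also the image of an incoherent scene $s$ through a pupil $x$ with added defocus $t$.

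\begin{definition}
A \emph{source} is a real Borel measure $s$ on $\RR^2$ with positive total mass and $\int e^{\epsilon|\xi|}d|s|(\xi)<\infty$ for some $\epsilon>0$. A field $x\in C^\infty(D)$ is \emph{admissible} if it has no zero on the rim. Its \emph{charge} is its winding number along the rim.
\end{definition}

Sources include Gaussians and all nonzero finite nonnegative measures of compact support, however irregular. A field without zeros in $D$ has charge zero.

Write $\check s(\tau)=\int e^{i\xi\cdot\tau}ds(\xi)$. Then
\begin{equation}\label{eq:fourier}
y_t(x,s)=\F(\check s\,C_t[x]),\qquad
C_t[x](\tau)=\int x(u+\tfrac\tau2)\overline{x(u-\tfrac\tau2)}\,e^{it\tau\cdot u}du,
\end{equation}
where $C_t[x]=(xg_t)*\widetilde{(xg_t)}$ is continuous and supported in $2D$. Each image is therefore real analytic, and it is determined by its values in any open detector window. The function $\check s$ is real analytic too, so it is nonzero on a dense set.

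For $c\in\CC\setminus\{0\}$ and $\xi_0\in\RR^2$, the substitution
\[
x\mapsto ce^{i\xi_0\cdot u}x,\qquad \check s\mapsto|c|^{-2}e^{-i\xi_0\cdot\tau}\check s
\]
changes no image. We call pairs related in this way \emph{equivalent}. Every pair is equivalent to one whose source is \emph{normalized}, that is, has mass one and zero first moments. Only the global phase of $x$ then remains free.

\section{Global Identifiability}

\subsection{Complex Fields}

\begin{Theorem}[Three images]\label{thm:three}
Let $t_1,t_2,t_3$ be distinct real numbers. Let $x^\star,x$ be admissible fields with the same charge, and let $s^\star,s$ be sources. If, for each $i$, the images $y_{t_i}(x,s)$ and $y_{t_i}(x^\star,s^\star)$ agree on a nonempty open set, then $(x,s)$ and $(x^\star,s^\star)$ are equivalent.
\end{Theorem}

The theorem places no condition on the spacing of the planes, the width of the source or the strength of the specimen. The condition on the charge excludes the familiar vortex ambiguity. The fields $(u_1+iu_2)^n$ and $(u_1-iu_2)^n$ have the same image for \emph{every} $t$, so this condition cannot be dropped.

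\subsection{Pure-Phase Fields}

In phase diversity, one usually has $x=e^{i\phi}$ on $D$ and records two images.

\begin{Theorem}[Two images]\label{thm:two}
For every real $\phi\in C^\infty(D)$ there is a countable set $E(\phi)\subset\RR$ with the following property. Let $t_1\ne t_2$ and $\bar t=(t_1+t_2)/2$. Suppose that
\begin{enumerate}
\item[(a)] $|\bar t+\partial_r\phi^\ev|>3|\partial_\theta\phi^\ev|$ everywhere on the rim, or
\item[(b)] the restriction of $\phi^\ev$ to the rim has only nondegenerate critical points, and $\bar t\notin E(\phi)$.
\end{enumerate}
Let $x^\star=e^{i\phi}$, let $x\in C^\infty(D)$ be any field of modulus one, and let $s^\star,s$ be sources. If, for $i=1,2$, the images $y_{t_i}(x,s)$ and $y_{t_i}(x^\star,s^\star)$ agree on a nonempty open set, then the two pairs are equivalent.
\end{Theorem}

Neither condition restricts the competing phase, the odd part of $\phi$, or the values of $\phi$ away from the rim. Condition (a) holds whenever $|\bar t|>\sqrt{10}\max_{\partial D}|\nabla\phi^\ev|$. The nondegeneracy in (b) is an open and dense condition, and it involves no bound on the size of $\phi$.

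One image is insufficient. The twin field $\tilde x\,g_{-2t}$ has the same image as $x=e^{i\phi}$ at $t$, with the same source. The two pairs are inequivalent unless $\phi^\ev+t|u|^2/2$ is constant.

\subsection{From the Rim to the Interior}

Both theorems follow from three lemmas. The first reads information about the rim from the tails of the images. The unknown moments of the source affect these tails, but they come with lower powers of $t$ and can be eliminated.

\begin{Lemma}[Tail invariants]\label{lem:tail}
Let $x\in C^\infty(D)$, and let $s$ be a normalized source. On the rim, put
\[
J=|x|^2,\qquad X=\im(\bar xx_r),\qquad Y=\partial_\theta\im(\bar xx_\theta).
\]
The images at two distinct values of $t$ determine $J$, $(2X-Y)^\od$ and $(3X-Y)^\ev$. With a third value, they also determine $(4X-Y)^\od$. Each quantity is obtained by a linear operation on the images that depends only on the values of $t$.
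\end{Lemma}

The proof is in Appendix~\ref{app:tail}. The second lemma combines these invariants with the ratios of the image spectra near the cutoff $|\tau|=2$. The source cancels in those ratios.

\begin{Lemma}[Determination at the rim]\label{lem:rim}
Under the hypotheses of Theorem~\ref{thm:three} or Theorem~\ref{thm:two}, replace both pairs by equivalent pairs with normalized sources. Then $x-e^{i\gamma}x^\star$ is flat for some $\gamma\in\RR$.
\end{Lemma}

The proof is in Appendix~\ref{app:rim}. The fields need not be analytic, so their Taylor series at the rim do not determine them. The third lemma, proved in Appendix~\ref{app:uc}, closes this gap.

\begin{Lemma}[Unique continuation]\label{lem:uc}
Let $m$ be admissible, and let $w\in C^\infty(D)$ be flat. If
\begin{equation}\label{eq:uc}
(wg_t)*\widetilde{(mg_t)}+(mg_t)*\widetilde{(wg_t)}=0
\end{equation}
for two distinct values of $t$, then $w=0$.
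\end{Lemma}

\begin{proof}[Proof of Theorems~\ref{thm:three} and~\ref{thm:two}]
Normalize the sources. By~\eqref{eq:fourier} and the analyticity of the images,
\begin{equation}\label{eq:equal}
\check s\,C_{t_i}[x]=\check s^\star\,C_{t_i}[x^\star]\quad\text{on }\RR^2\text{ for every }i.
\end{equation}
By Lemma~\ref{lem:rim}, we may assume that $x-x^\star$ is flat. Take $\tau=2(1-\sigma)e_\theta$ with $\sigma\downarrow0$. The integral defining $C_t(\tau)$ involves only points at distance $O(\sigma)$ from the rim, and its integrand tends uniformly to a nonzero constant. Hence $C_t[x](\tau)/C_t[x^\star](\tau)=1+O(\sigma^n)$ for every $n$.

It follows from~\eqref{eq:equal} that the analytic function $\rho\mapsto(\check s-\check s^\star)(\rho e_\theta)$ vanishes to infinite order at $\rho=2$. It is therefore zero. Since $\theta$ is arbitrary, $s=s^\star$.

Now~\eqref{eq:equal} gives $C_{t_i}[x]=C_{t_i}[x^\star]$ on a dense set, and hence everywhere. This is~\eqref{eq:uc} with $m=(x+x^\star)/2$ and $w=x-x^\star$. Lemma~\ref{lem:uc} yields $x=x^\star$.
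\end{proof}

\section{Landscape of the Physical Model}

We return to the subspace setting of~\cite{liang}. Let $\mathcal X\subset C^\infty(D)$ be a complex subspace of dimension $N$. Let $\mathcal S$ be a real $K$-dimensional space of real measures with exponential moments and zero first moments. This is the model $\mathbf s=\mathbf B\mathbf h$, with the tilt fixed. Choose inner products on both spaces, taking the $L^2$ product on $\mathcal X$.

Fix three distinct planes. At each plane, the images span a space of analytic functions of real dimension at most $N^2K$. Any open window therefore contains finitely many pixels at which evaluation is injective on that space. Let $\mathbf y(x,s)$ be the vector of values at any such pixels. In coordinates, it is a linear measurement $\mathcal A(\mathbf x^*\circ\mathbf x\circ\mathbf h)$ of a rank-one tensor. Consider
\[
g(x,s)=\tfrac12\|\mathbf y(x,s)-\mathbf y(x^\star,s^\star)\|_2^2
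\quad\text{on}\quad
\mathcal M=\{x\in\mathcal X:\|x\|=1\}\times\mathcal S .
\]
Let $\mathcal O=\{(e^{i\gamma}x^\star,s^\star):\gamma\in\RR\}$. By RGD we mean a Riemannian gradient step of size $\mu$, followed by normalization of $x$.

\begin{Theorem}[Quadratic growth and local linear convergence]\label{thm:land}
Let $(x^\star,s^\star)\in\mathcal M$, where $x^\star$ is admissible and $s^\star$ has positive mass. Let $\mathcal M_0\subset\mathcal M$ consist of the pairs whose field is admissible and has the charge of $x^\star$. There is $c>0$ such that:
\begin{enumerate}
\item[(1)] The Riemannian Hessian of $g$ along $\mathcal O$ is positive semidefinite, and its kernel is the tangent line of $\mathcal O$.
\item[(2)] On all of $\mathcal M_0$, we have $\|\mathbf y(x,s)-\mathbf y(x^\star,s^\star)\|_2\ge c\dist((x,s),\mathcal O)$.
\item[(3)] For all sufficiently small $\mu>0$, RGD started close enough to $\mathcal O$ multiplies the distance to $\mathcal O$ by at most $1-c\mu$ at each step.
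\end{enumerate}
\end{Theorem}

The proof is in Appendix~\ref{app:land}. Suppose that the data contain an error $\mathbf e$. By (2), every pair in $\mathcal M_0$ that fits them at least as well as the ground truth lies within $2\|\mathbf e\|_2/c$ of $\mathcal O$. The constant $c$ depends on the model and on the ground truth, and we do not estimate it.

\section{Conclusion}

Three defocused images determine both the field and the source in the physical BDPR model, and two suffice for a generic pure phase. In subspace models, the local geometry found in~\cite{liang} for a random surrogate also holds for the physical operator, although with constants that are not explicit.

The proofs use a smooth field and a hard circular edge, so they do not cover obscured pupils or the periodic discretization. We have not determined whether two images suffice for all complex fields of known charge, or for the phases excluded from Theorem~\ref{thm:two}. Quantitative stability, and the existence of spurious local minima far from the ground truth, also remain open.

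\begin{thebibliography}{99}\small
\bibitem{jingshan} Z. Jingshan, L. Tian, J. Dauwels, L. Waller, Partially coherent phase imaging with simultaneous source recovery, Biomed. Opt. Express 6 (2015) 257--265.
\bibitem{ltw} S. Li, G. Tang, M. B. Wakin, Simultaneous blind deconvolution and phase retrieval with tensor iterative hard thresholding, Proc. IEEE ICASSP, 2019.
\bibitem{liang} X. Liang, Z. Qin, Z. Zhu, S. Li, Landscape analysis of simultaneous blind deconvolution and phase retrieval via structured low-rank tensor recovery, arXiv:2509.10834.
\bibitem{ahmed} A. Ahmed, A. Aghasi, P. Hand, Simultaneous phase retrieval and blind deconvolution via convex programming, J. Mach. Learn. Res. 20 (2019).
\bibitem{pinilla} S. Pinilla, K. V. Mishra, B. M. Sadler, Non-convex recovery from phaseless low-resolution blind deconvolution measurements using noisy masked patterns, arXiv:2111.13670.
\bibitem{gonsalves} R. A. Gonsalves, Phase retrieval and diversity in adaptive optics, Opt. Eng. 21 (1982) 829--832.
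\bibitem{paxman} R. G. Paxman, T. J. Schulz, J. R. Fienup, Joint estimation of object and aberrations by using phase diversity, J. Opt. Soc. Am. A 9 (1992) 1072--1085.
\bibitem{andrei} R. M. Andrei et al., Linear analytical solution to the phase diversity problem for extended objects based on the Born approximation, Proc. SPIE 8447 (2012) 84476U.
\bibitem{hoenders} B. J. Hoenders, On the solution of the phase retrieval problem, J. Math. Phys. 16 (1975) 1719--1725.
\bibitem{drenth} A. J. J. Drenth, A. M. J. Huiser, H. A. Ferwerda, The problem of phase retrieval in light and electron microscopy of strong objects, Optica Acta 22 (1975) 615--628.
\bibitem{foley} J. T. Foley, R. R. Butts, Uniqueness of phase retrieval from intensity measurements, J. Opt. Soc. Am. 71 (1981) 1008--1014.
\bibitem{jaming} P. Jaming, Uniqueness results in an extension of Pauli's phase retrieval problem, Appl. Comput. Harmon. Anal. 37 (2014) 413--441.
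\bibitem{pineau} B. Pineau, J. P. G. Ramos, M. A. Taylor, Phase retrieval for Schr\"odinger evolutions, arXiv:2609.30511.
\bibitem{maretzke} S. Maretzke, A uniqueness result for propagation-based phase contrast imaging from a single measurement, Inverse Problems 31 (2015) 065003.
\bibitem{chimitt} N. Chimitt, A. Almuallem, Q. Guo, S. H. Chan, Wavefront estimation from a single measurement: uniqueness and algorithms, arXiv:2504.09395.
\bibitem{gureyev} T. E. Gureyev, A. Roberts, K. A. Nugent, Partially coherent fields, the transport-of-intensity equation, and phase uniqueness, J. Opt. Soc. Am. A 12 (1995) 1942--1946.
\bibitem{hohage} T. Hohage, M. Karimi, B. M\"uller, Holographic X-ray phase contrast imaging with partial coherence: uniqueness and reconstructions from intensity correlations, arXiv:2605.30146.
\bibitem{keller} J. B. Keller, Geometrical theory of diffraction, J. Opt. Soc. Am. 52 (1962) 116--130.
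\bibitem{kv} R. Kohn, M. Vogelius, Determining conductivity by boundary measurements, Comm. Pure Appl. Math. 37 (1984) 289--298.
\bibitem{hayman} W. K. Hayman, The local growth of power series: a survey of the Wiman--Valiron method, Canad. Math. Bull. 17 (1974) 317--358.
\bibitem{hormander} L. H\"ormander, The Analysis of Linear Partial Differential Operators I, 2nd ed., Springer, 1990.
\bibitem{helgason} S. Helgason, The Radon Transform, 2nd ed., Birkh\"auser, 1999.
\end{thebibliography}

\appendix

\section{Proof of Lemma~\ref{lem:tail}}\label{app:tail}

\begin{proof}
Apply~\eqref{eq:edge} to $xg_t$. The contribution of the rim point $e_\theta$ to $\F(xg_t)(\rho e_\theta)$ is
\[
\sqrt{2\pi/\rho}\;e^{i(t/2-\rho+3\pi/4)}A,\qquad
A=\sum_{k\ge0}A_k(\theta,t)\rho^{-k-1},\quad A_0=x,\quad A_1=tx+i\mathcal E_1x .
\]
The function $\F(xg_t)$ solves $\partial_tf=-\frac i2\Delta f$. The two series in~\eqref{eq:edge} carry the different factors $e^{\mp i\rho}$, so each solves this equation formally. This gives
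\[
\partial_tA=-A_\rho-\tfrac i2\big(A_{\rho\rho}+\rho^{-2}(A_{\theta\theta}+A/4)\big),
\]
and hence
\[
\partial_t|A|^2=-\partial_\rho|A|^2+\im(\bar AA_{\rho\rho})+\rho^{-2}\im(\bar AA_{\theta\theta}).
\]
Write $|A|^2=\sum n_k\rho^{-k-2}$. Comparing coefficients, we find
\[
\partial_tn_2=3n_1+Y,\qquad
\partial_tn_3=4n_2+4\im(\bar A_0A_1)+\im(\bar A_0A_1''+\bar A_1A_0'').
\]
Since $\partial_tA_1=A_0$, the second identity gives $\partial_t^2n_3=4\partial_tn_2+2Y$. We compute $n_0,n_1$ from $A_0,A_1$ and integrate in $t$:
\begin{equation}\label{eq:n}
\begin{aligned}
n_0&=J,& n_2&=3t^2J+2t(3X-Y)+(\text{constant in }t),\\
n_1&=2tJ+2X-Y,\quad& n_3&=4t^3J+3t^2(4X-Y)+(\text{affine in }t).
\end{aligned}
\end{equation}
The opposite rim point contributes the coefficients $(-1)^kA_k(\theta+\pi,t)$. Therefore
\begin{equation}\label{eq:tail}
|\F(xg_t)(\rho e_\theta)|^2\sim4\pi\sum_{k\ge0}\rho^{-k-3}\big[N_k+\re(O_ke^{-2i\rho})\big]
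\end{equation}
with smooth functions $O_k(\theta,t)$. Here $N_k=n_k^\ev$ for even $k$, and $N_k=n_k^\od$ for odd $k$.

Next convolve with $s$ at $v=\rho e_\theta$. The left side of~\eqref{eq:tail} is bounded, so the region $|\xi|>\rho^{1/4}$ contributes less than any power of $1/\rho$. In the remaining region, expand each term at $v-\xi$ in powers of $1/\rho$, using $|v-\xi|=\rho-\xi\cdot e_\theta+O(|\xi|^2/\rho)$ and its higher-order terms. The coefficients and remainders grow at most polynomially in $\xi$, so they can be integrated against $s$.

Thus $y_t$ has an expansion of the form~\eqref{eq:tail}, and the oscillating terms keep their factors $e^{\pm2i\rho}$. The nonoscillating part $H$ of~\eqref{eq:tail} is replaced by
\[
\sum_{\alpha}\frac{(-1)^{|\alpha|}}{\alpha!}\Big(\int\xi^\alpha ds\Big)\partial^\alpha H .
\]
Let $M_k$ be the coefficients that take the place of $N_k$. Because $s$ is normalized, $M_0=N_0$ and $M_1=N_1$. The difference $M_2-N_2$ is linear in $N_0$ and its angular derivatives, so it is constant in $t$. Likewise, $M_3-N_3$ is linear in $N_0,N_1$ and their angular derivatives, so it is affine in $t$.

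The coefficients $M_k$ are uniquely and linearly determined by $y_t$. By~\eqref{eq:n}, $M_0$ gives $J^\ev$. Two values of $M_1$ give $J^\od$ and $(2X-Y)^\od$. The first divided difference of $M_2$ then gives $(3X-Y)^\ev$, and the second divided difference of $M_3$ gives $(4X-Y)^\od$.
\end{proof}

\section{Proof of Lemma~\ref{lem:rim}}\label{app:rim}

\begin{proof}
Multiply both fields by $g_{\bar t}$, where $\bar t=(t_1+t_2)/2$, and subtract $\bar t$ from every $t_i$. The first two planes are now $\pm\delta$ with $\delta\ne0$. Since the charges agree, near the rim we can write
\[
x=x^\star e^\psi,\qquad \psi=\alpha+i\beta,
\]
with $\alpha,\beta$ real, smooth and single-valued. We must show that $\psi$ vanishes to infinite order on the rim after subtraction of an imaginary constant.

By Lemma~\ref{lem:tail}, the two fields have the same $J>0$. The differences of their functions $X$ and $Y$ are then $J\beta_r$ and $(J\beta')'$. Hence, on the rim,
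\begin{equation}\label{eq:rel2}
\alpha=0,\qquad \big(2J\beta_r-(J\beta')'\big)^\od=0,\qquad \big(3J\beta_r-(J\beta')'\big)^\ev=0 .
\end{equation}
With three images, we also have
\begin{equation}\label{eq:rel3}
\big(4J\beta_r-(J\beta')'\big)^\od=0 .
\end{equation}

\paragraph{Step 1: Eliminating the source.}
Take $\tau=2p$, where $p=(1-\sigma)e_\theta$ and $\sigma>0$ is small. Write $u=ae_\theta+be_{\theta+\pi/2}$. The integral in~\eqref{eq:fourier} runs over the lens
\[
\{u:|p\pm u|\le1\}=\{|a|\le\sigma-1+\sqrt{1-b^2}\}.
\]
The lens is symmetric in $a$ and in $b$, and on it $a=O(\sigma)$ and $b=O(\sigma^{1/2})$. Let $\av{\cdot}$ denote the uniform average over the lens. Put $\kappa=\delta|\tau|$, and for $0\le\ell\le1$ define
\[
\Psi(u)=\psi(p+u)+\tilde\psi(p-u),\qquad
K_\ell=x^\star(p+u)\overline{x^\star(u-p)}\,e^{\ell\Psi}\cos\kappa a,\qquad
\omega_\ell=\frac{K_\ell}{\av{K_\ell}} .
\]
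Taylor expansion shows that $\av{K_\ell}\ne0$ and $\omega_\ell=1+c_0b+O(\sigma)$. Here and below, $c_0,c_1,c_2$ are bounded and independent of $u$, and all estimates are uniform in $\ell$. Set
\[
\Cov_\ell(F,G)=\av{\omega_\ell FG}-\av{\omega_\ell F}\av{\omega_\ell G}.
\]

Let $Z_1=\tan(\kappa a)/\kappa=a+O(\sigma^3)$. If there is a third plane, put $\kappa_3=t_3|\tau|$ and
\[
Z_2=\frac2{\kappa^2-\kappa_3^2}\Big(\frac{e^{i\kappa_3a}}{\cos\kappa a}-1-i\kappa_3Z_1\Big)=a^2+O(\sigma^3).
\]
The number $\av{\omega_0Z_j}$ is a linear combination of the ratios $C_{t_i}[x^\star]/(C_\delta[x^\star]+C_{-\delta}[x^\star])$ at $\tau$. The number $\av{\omega_1Z_j}$ is the same combination for $x$. By~\eqref{eq:equal}, the ratios agree where $\check s^\star(\tau)\ne0$. By continuity, they agree for all $\theta$ and all small $\sigma$. Since $\partial_\ell\av{\omega_\ell Z_j}=\Cov_\ell(\Psi,Z_j)$, we obtain
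\begin{equation}\label{eq:cov}
\int_0^1\Cov_\ell(\Psi,Z_j)\,d\ell=0 .
\end{equation}
This holds for $j=1$ with two images, and for $j=1,2$ with three.

\paragraph{Step 2: Moments of the lens.}
The points $p\pm u$ have polar angles $\theta\pm b+O(\sigma^{3/2})$. Their distances to the rim are even in $b$ and equal
\[
d_\pm=\sigma\mp a-b^2/2+O(\sigma^2).
\]
After division of $a$ by $\sigma$ and of $b$ by $\sqrt\sigma$, the lens converges to $\{|a|+b^2/2\le1\}$. Let $\av{\cdot}_*$ be the average over this set, and put $d=1-a-b^2/2$. The triple $(d/2,\,d/2+a,\,b^2/2)$ has the Dirichlet distribution with parameters $(1,1,\frac12)$. Weighting by $d^k$ changes these to $(k+1,1,\frac12)$. With $D_k=(k+\frac52)(k+\frac72)$, the first two Dirichlet moments give
\[
\frac{\av{ad^k}_*}{\av{d^k}_*}=\frac{-k}{k+5/2},\qquad
\frac{\av{a^2d^k}_*}{\av{d^k}_*}=\frac{k^2+k+2}{D_k},\qquad
\frac{\av{ab^2d^k}_*}{\av{d^k}_*}=\frac{-k}{D_k}.
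\]
In particular, $\av{a^2}_*=\frac8{35}$. For integers $k\ge1$, it follows that
\begin{equation}\label{eq:PQ}
P_k:=\av{ad^k}_*\ne0,\qquad
Q_k:=\av{a^2d^k}_*-\av{a^2}_*\av{d^k}_*=\frac{k(27k-13)}{35D_k}\av{d^k}_*\ne0 .
\end{equation}
Direct integration also gives $\av{b^2}_*=\frac25$ and
\begin{equation}\label{eq:ab}
\av{a^2b^2}_*=\tfrac{80}{1575},\qquad \av{a^2b^2}_*-\av{a^2}_*\av{b^2}_*=-\tfrac{64}{1575}.
\end{equation}

\paragraph{Step 3: The first normal derivative.}
We have
\[
\Psi-\Psi(0)=a\,\partial_r(\psi-\tilde\psi)(e_\theta)+c_1b+c_2b^2+O(\sigma^{3/2}).
\]
Functions of $b$ alone are orthogonal to $a$. Therefore $\av{\omega_\ell Z_1}=O(\sigma^2)$, and
\[
\Cov_\ell(\Psi,Z_1)=\av{a^2}\,\partial_r(\psi-\tilde\psi)(e_\theta)+O(\sigma^{5/2}).
\]
By~\eqref{eq:cov}, $\partial_r(\psi-\tilde\psi)$ vanishes on the rim. Its imaginary part gives
\begin{equation}\label{eq:first}
\beta_r^\ev=0\quad\text{on the rim}.
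\end{equation}

\paragraph{Step 4: Three images.}
Equations~\eqref{eq:rel2} and~\eqref{eq:rel3} give $(J\beta_r)^\od=0$. By~\eqref{eq:first}, this says $J^\ev\beta_r=0$, so $\beta_r=0$ on the rim. Then~\eqref{eq:rel2} shows that $J\beta'$ is constant. The constant is zero, because $J>0$ and $\int\beta'\,d\theta=0$. After subtracting an imaginary constant, we thus have $\psi=0$ on the rim.

Suppose that $\psi=\psi_k(\theta)(1-r)^k+O((1-r)^{k+1})$ for some $k\ge1$. Then
\[
\Psi=\psi_k(\theta)d_+^k+\overline{\psi_k(\theta+\pi)}\,d_-^k+O(\sigma^{k+1/2}).
\]
Divide~\eqref{eq:cov} by $\sigma^{k+j}$ and let $\sigma\to0$. For $j=1,2$ we get
\[
P_k\big(\psi_k(\theta)-\overline{\psi_k(\theta+\pi)}\big)=0,\qquad
Q_k\big(\psi_k(\theta)+\overline{\psi_k(\theta+\pi)}\big)=0 .
\]
By~\eqref{eq:PQ}, $\psi_k=0$. Induction proves the lemma in the setting of Theorem~\ref{thm:three}.

\paragraph{Step 5: Two images.}
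In the setting of Theorem~\ref{thm:two}, both fields have constant modulus. By~\eqref{eq:rel2}, the moduli agree, so $\psi=i\beta$. Normalizing the source changes $\phi^\ev$ by at most a constant. On the rim, the even part of the phase of $x^\star$ therefore has normal and tangential derivatives
\[
\sN=\bar t+\partial_r\phi^\ev,\qquad \sT=\partial_\theta\phi^\ev .
\]
Equations~\eqref{eq:rel2} and~\eqref{eq:first} give $(\beta^\ev)''=0$ on the rim. After subtracting a constant, we have
\begin{equation}\label{eq:pure}
\beta^\ev=O((1-r)^2),\qquad 2\beta^\od_r=(\beta^\od)''\ \text{ on the rim}.
\end{equation}

Write $\Psi=i(G+H)$, where
\[
G=\beta^\ev(p+u)-\beta^\ev(p-u),\qquad H=\beta^\od(p+u)+\beta^\od(p-u).
\]
These functions are real, $G$ is odd in $u$, and $H$ is even. Split the phase of $K_\ell$ in the same way. Since $\nabla\beta^\ev=0$ on the rim, Taylor expansion gives
\[
\omega_\ell^\ev=1+O(\sigma),\qquad \omega_\ell^\od=2i(\sN a+\sT b)+O(\sigma^{3/2}).
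\]
Using parity and $\av{ab}=0$, we obtain
\[
\Cov_\ell(G,Z_1)=\av{aG}+O(\sigma^2\|G\|_\infty),\qquad
\Cov_\ell(H,Z_1)=2i\Lambda+O(\sigma^{5/2}\osc H),
\]
where the norm and the oscillation are taken over the lens, and
\[
\Lambda=\sN\big(\av{a^2H}-\av{a^2}\av H\big)+\sT\av{abH}.
\]
Both $\av{aG}$ and $\Lambda$ are real. The real and imaginary parts of~\eqref{eq:cov} therefore give
\begin{equation}\label{eq:master}
|\av{aG}|+|\Lambda|=O\big(\sigma^2\|G\|_\infty+\sigma^{5/2}\osc H\big).
\end{equation}

We first find $\beta^\od$ on the rim. Put $\chi=(\beta^\od)'$ there. By~\eqref{eq:pure}, the tangential and mixed entries of the Hessian of $\beta^\od$ are
\[
\beta^\od_r+\beta^\od_{\theta\theta}=\tfrac32\chi',\qquad
\beta^\od_{r\theta}-\beta^\od_\theta=\tfrac12\chi''-\chi .
\]
Thus $H=H(0)+\frac32\chi'b^2+(\chi''-2\chi)ab+O(\sigma^2)$, while $G=O(\sigma^2)$. The right side of~\eqref{eq:master} is $O(\sigma^{7/2})$, so $\Lambda/\sigma^3\to0$. By~\eqref{eq:ab}, this means
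\begin{equation}\label{eq:ode0}
6\,\sN\chi'=5\,\sT(\chi''-2\chi),\qquad \chi(\theta+\pi)=-\chi(\theta).
\end{equation}
Step 6 shows that $\chi=0$. Being odd and constant, $\beta^\od$ vanishes on the rim.

Now suppose that $\beta^\od=\beta_k(\theta)(1-r)^k+O((1-r)^{k+1})$ for some $k\ge1$. Then $H=O(\sigma^k)$. If $\beta^\ev=\gamma_j(\theta)(1-r)^j+O((1-r)^{j+1})$ with $1\le j\le k+1$, then
\[
\av{aG}=2P_j\gamma_j\sigma^{j+1}+o(\sigma^{j+1}),
\]
and~\eqref{eq:master} forces $\gamma_j=0$. Hence $\beta^\ev=O((1-r)^{k+2})$, and~\eqref{eq:master} gives $\Lambda=O(\sigma^{k+5/2})$. On the other hand,
\[
H=\beta_k(d_+^k+d_-^k)+\beta_k'\,b\,(d_+^k-d_-^k)+O(\sigma^{k+1}).
\]
By parity in $b$, we get $\Lambda/\sigma^{k+2}\to2Q_k\sN\beta_k+2\av{ab^2d^k}_*\sT\beta_k'$. With the moments of Step 2, this gives
\begin{equation}\label{eq:odek}
(27k-13)\,\sN\beta_k=35\,\sT\beta_k' .
\end{equation}
Step 6 shows that $\beta_k=0$. By induction, both $\beta^\od$ and $\beta^\ev$ vanish to infinite order.

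\paragraph{Step 6: Equations~\eqref{eq:ode0} and~\eqref{eq:odek} have only the zero smooth periodic solution.}
Assume (a). At a maximum of $|\beta_k|$ we have $\beta_k'=0$ and $\sN\ne0$, so~\eqref{eq:odek} gives $\beta_k\equiv0$. For~\eqref{eq:ode0}, oddness gives $\|\chi\|_\infty\le\frac\pi2\|\chi'\|_\infty$. At a maximum of $|\chi'|$ we have $\chi''=0$, and so
\[
6|\sN|\,\|\chi'\|_\infty\le5\pi|\sT|\,\|\chi'\|_\infty .
\]
Since $|\sN|>3|\sT|$ and $5\pi<18$, it follows that $\chi\equiv0$.

For (b), suppose that $\sT$ has only simple zeros. It has at least one, because it is a derivative. We show that only countably many $\bar t$ admit a nonzero solution of one of the equations. These values form $E(\phi)$; for other $\phi$, we take $E(\phi)$ empty.

Move a zero of $\sT$ to $\theta=0$. Nearby, each equation has the form $\theta\mathbf z'=\mathbf A(\theta)\mathbf z$, with $\mathbf A$ smooth in $\theta$ and affine in $\bar t$. For $n>\sup\|\mathbf A\|$, the operator
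\[
\mathbf z\mapsto\int_0^\theta\vartheta^{-1}\mathbf A(\vartheta)\mathbf z(\vartheta)\,d\vartheta
\]
is a contraction in the norm $\sup|\theta|^{-n}|\mathbf z(\theta)|$. In particular, a solution with zero Taylor series vanishes near $0$, and hence up to the neighboring zeros of $\sT$.

For~\eqref{eq:odek}, $\mathbf A(0)=(27k-13)\sN/(35\sT')$. If $\sN/\sT'$ is irrational at every zero of $\sT$, the Taylor series of $\beta_k$ vanishes at each of them, for every $k$. Thus $\beta_k\equiv0$. This excludes countably many $\bar t$.

For~\eqref{eq:ode0}, take $\mathbf z=(\chi,\chi')$, so that $\mathbf A(0)=\operatorname{diag}(0,6\sN/(5\sT'))$. Allow complex $\bar t$, and remove the discrete set on which $6\sN/(5\sT')$ is a nonnegative integer at some zero. The Taylor coefficients of $\mathbf z$ are then determined by $\chi(0)$ and are rational in $\bar t$. For $\chi(0)=1$, the contraction corrects each Taylor polynomial of high degree to an exact solution, holomorphic in $\bar t$. By uniqueness this solution is independent of the degree, so it is smooth.

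The smooth solutions near each zero are thus the multiples of one solution, which depends holomorphically on $\bar t$. Match these multiples at the midpoints between consecutive zeros, and impose oddness. This gives a finite homogeneous linear system whose coefficients are holomorphic on a connected open subset of $\CC$. By case (a), the system has only the zero solution for large real $\bar t$. Some minor of full column size is therefore not identically zero, and it has only countably many zeros.
\end{proof}

\section{Proof of Lemma~\ref{lem:uc}}\label{app:uc}

\begin{proof}
After multiplying $m$ and $w$ by a chirp, we may take the two values of $t$ to be $0$ and $2\delta\ne0$. Suppose that $w\ne0$. Let $cD$, with $0<c\le1$, be the smallest centered disc containing its support. Put
\[
V=\La w,\qquad q(u)=c^2-|u|^2,\qquad\text{so that}\qquad \La(qw)=(c^2-\Delta)V .
\]
We will find real points at which a maximum principle bounds $|\La(qw)/V|$ from below, while~\eqref{eq:uc} forces it to be smaller.

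\paragraph{Step 1: The transformed equations.}
For real $\lambda=Re_\theta$ with $R$ large, let $\Gamma_t=-\La(mg_t)/\La\widetilde{(mg_t)}$. By~\eqref{eq:edge},
\[
\Gamma_t=-e^{it}\,m(e_\theta)\big/\,\overline{m(-e_\theta)}+O(1/R),\qquad
|\nabla\Gamma_0|+|\Delta\Gamma_0|=O(1/R).
\]
Since $g_{2\delta}=e^{i\delta c^2}e^{-i\delta q}$, the Laplace transform of~\eqref{eq:uc} gives
\begin{equation}\label{eq:lap}
V=\Gamma_0\La\tilde w,\qquad
\La(e^{-i\delta q}w)=\big(\Omega+O(1/R)\big)\,\Gamma_0\,\La(e^{i\delta q}\tilde w),\qquad
\Omega=e^{2i\delta(1-c^2)} .
\end{equation}

\paragraph{Step 2: Choice of points.}
Let $h(R)=cR-\log\max_\theta|V(Re_\theta)|$. The function $w$ is smooth on $\RR^2$ and vanishes outside $cD$, so $|w(u)|\le C_n(c-|u|)^n$ on $cD$ for every $n$. Together with the support statement of Section 2, this gives
\begin{equation}\label{eq:h}
h(R)\ge n\log R-C_n'\quad(R>0,\ n\ge0),\qquad \liminf_{R\to\infty}h(R)/R=0 .
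\end{equation}
Fix $k\ge2$, to be chosen at the end. For $B>0$, define
\[
W(R)=k\log R-B/R,\qquad \Phi(B)=\min_{R>0}\big(h(R)-W(R)\big).
\]
The minimum is attained, since $h-W$ tends to $+\infty$ at both ends.

Choose $R_j\to\infty$ and $\epsilon_j\to0$ with $h(R_j)\le\epsilon_jR_j$ and $\epsilon_j\ge R_j^{-1/2}$. For $B=\epsilon_jR_j^2$, evaluation at $R_j$ gives $\Phi(B)\le2\sqrt{\epsilon_jB}$. From now on, $B\to\infty$ along this sequence, $R$ denotes a minimizer, and all statements are for large $B$.

By~\eqref{eq:h}, $B/R\le\Phi(B)+C_k'\le o(\sqrt B)$, so $R/\sqrt B\to\infty$. Also $0\le h(R)\le k\log R+o(\sqrt B)$. Put
\[
\eta=W'(R)=\frac kR+\frac B{R^2},\qquad M=h(R)+\eta R+\log R,\qquad \varepsilon=\frac MR .
\]
Then $M=O(\log R)+o(\sqrt B)$, and consequently
\begin{equation}\label{eq:scales}
k/R\le\eta\le\varepsilon\to0,\qquad \varepsilon^2=o(\eta).
\end{equation}
Choose $\lambda_0$ maximizing $|V|$ on $|\lambda|=R$, and set $E(\lambda)=c|\lambda|-W(|\lambda|)$. Since $|\La\tilde w(\lambda)|=|V(-\lambda)|$, the choice of $R$ gives
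\begin{equation}\label{eq:barrier}
|\La f(\lambda)|\le|V(\lambda_0)|\,e^{E(\lambda)-E(\lambda_0)}
\qquad\text{for }f\in\{w,\tilde w\},\ \lambda\in\RR^2\setminus\{0\}.
\end{equation}

\paragraph{Step 3: The lower bound.}
The function $\log|V|-E$ has a maximum at $\lambda_0$. At that point,
\[
\re\frac{\Delta V}V=\Delta\log|V|+\big|\nabla\log|V|\big|^2-|\nabla\arg V|^2
\le\Delta E+|\nabla E|^2\le\frac{c+\eta}R+(c-\eta)^2,
\]
where we used $-W''(R)\le2\eta/R$. Let $T=\La(qw)(\lambda_0)/V(\lambda_0)$. Since $1/R\le\eta/2$ and $\eta\to0$,
\begin{equation}\label{eq:lower}
\re T\ge2c\eta-\eta^2-\frac{c+\eta}R\ge c\eta .
\end{equation}

\paragraph{Step 4: Higher moments.}
Rotate coordinates so that $\lambda_0=(R,0)$, and put $u_*=(c-\eta,0)$. For $f\in\{w,\tilde w\}$, consider the complex measure
\[
d\nu_f=f(u)e^{\lambda_0\cdot u}du\big/V(\lambda_0).
\]
Its total variation is at most $\|w\|_1e^{h(R)}\le e^M$. On the bidisc $|z_1|,|z_2|\le1$, define
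\[
U(z)=\int e^{\zeta\cdot(u-u_*)}d\nu_f(u),\qquad \zeta=\big(Rz_1/2,\ \sqrt{MR}\,z_2\big).
\]
Let $\xi=\re\zeta$ and $R'=|\lambda_0+\xi|$. Then
\[
R'\ge R/2,\qquad 0\le R'-R-\xi_1\le M|z_2|^2,\qquad |R'-R|\le R|z| .
\]
The support of $f$ gives $|\La f(\lambda_0+\zeta)|\le\|w\|_1e^{cR'}$, so $|U|\le e^{3M}$ on the bidisc. For real $z$, use~\eqref{eq:barrier} and the bound $|W''|\le16\eta/R$ on $[R/2,\infty)$. They give
\[
\log|U(z)|\le(c-\eta)(R'-R-\xi_1)+\frac{8\eta}R(R'-R)^2\le9M|z|^2 .
\]
Hence $U(z)e^{-9M(z_1^2+z_2^2)}$ is bounded by $1$ on $[-1,1]^2$, and by $e^{21M}$ on the bidisc. Applying~\eqref{eq:two} in each variable in turn, we obtain
\[
|U(z)|\le e^{51M(|z_1|+|z_2|)} .
\]
For integers $0\le j,l\le M$, Cauchy's estimate with radii $j/M$ and $l/M$ gives $|\partial_1^j\partial_2^lU(0)|\le(e^{51}M)^{j+l}$. Thus, with an absolute constant $C$,
\begin{equation}\label{eq:mom}
\Big|\int(u_1-c+\eta)^ju_2^l\,d\nu_f\Big|\le(C\varepsilon)^{j+l/2}.
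\end{equation}
In particular, $|\int d\nu_f|\le1$ and $|\int u\,d\nu_f|\le2$.

With $v_1=u_1-c+\eta$, we have $q=(2c\eta-\eta^2)-2(c-\eta)v_1-v_1^2-u_2^2$. Expanding $q^n$ and using~\eqref{eq:mom} gives $|\int q^nd\nu_f|\le(C'\varepsilon)^n$ for $n\le M/2$. For larger $n$, we use $|\int q^nd\nu_f|\le e^M$. Since $M\ge\log R\to\infty$,
\[
e^M\sum_{n>M/2}\frac{|\delta|^n}{n!}\le e^{-2M}\le\varepsilon^2 .
\]
Summing the exponential series, we conclude that $T=O(\varepsilon)$ and
\begin{equation}\label{eq:expand}
\int e^{\pm i\delta q}d\nu_f=\int d\nu_f\pm i\delta\int q\,d\nu_f+O(\varepsilon^2).
\end{equation}

\paragraph{Step 5: The contradiction.}
The first equation in~\eqref{eq:lap} gives $\Gamma_0(\lambda_0)\int d\nu_{\tilde w}=1$. Apply $c^2-\Delta$ to the same equation. At $\lambda_0$, we get
\[
T=\Gamma_0\int q\,d\nu_{\tilde w}-2\nabla\Gamma_0\cdot\int u\,d\nu_{\tilde w}-\Delta\Gamma_0\int d\nu_{\tilde w}
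=\Gamma_0\int q\,d\nu_{\tilde w}+O(1/R).
\]
Now divide the second equation in~\eqref{eq:lap} by $V(\lambda_0)$ and use~\eqref{eq:expand}. The result is
\[
\big|1-i\delta T-\Omega(1+i\delta T)\big|\le C_0/R+O(\varepsilon^2),
\]
where $C_0$ depends only on $m$ and $\delta$, and not on $k$. Letting $B\to\infty$ shows that $\Omega=1$. Then~\eqref{eq:lower} and~\eqref{eq:scales} give
\[
2|\delta|c\,\eta\le2|\delta||T|\le\big(C_0/k+o(1)\big)\eta .
\]
This is impossible if $k>C_0/(2|\delta|c)$. Therefore $w=0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:land}}\label{app:land}

\begin{proof}
(1) The residual vanishes on $\mathcal O$, so the Hessian there is the quadratic form $\|d\mathbf y(\dot x,\dot s)\|_2^2$. Let $(\dot x,\dot s)$ be a tangent vector at $(x^\star,s^\star)$ in its kernel. By the choice of pixels, the derivatives of the three full images vanish. Hence
\begin{equation}\label{eq:lin}
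\check{\dot s}\,C_{t_i}[x^\star]+\check s^\star\,\dot C_{t_i}=0,
\end{equation}
where $\dot C_t$ is the derivative of $C_t$ in the direction $\dot x$. Since $\dot C_t(0)=2\re\langle x^\star,\dot x\rangle=0$, the measure $\dot s$ has mass zero. After division by the mass of $s^\star$, all the sources $s^\star+\epsilon\dot s$ are normalized.

Put $\psi=\dot x/x^\star=\alpha+i\beta$ near the rim. By the linearity in Lemma~\ref{lem:tail}, the derivatives of the four tail invariants vanish. First, $\dot J=2J\alpha=0$ on the rim. It follows that $\dot X=J\beta_r$ and $\dot Y=(J\beta')'$, so~\eqref{eq:rel2} and~\eqref{eq:rel3} hold.

By~\eqref{eq:lin}, the ratios in Step 1 of Appendix~\ref{app:rim} also have derivative zero. This gives $\Cov_0(\Psi,Z_j)=0$ for $j=1,2$, in place of~\eqref{eq:cov}. The leading terms in Steps 3 and 4 do not depend on $\ell$, so those steps apply unchanged. They show that $w=\dot x-i\gamma x^\star$ is flat for some real $\gamma$.

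Replacing $\dot x$ by $w$ leaves $\dot C_t$ unchanged. Hence $\dot C_t/C_t[x^\star]=O(\sigma^n)$ at $|\tau|=2(1-\sigma)$, for every $n$. By~\eqref{eq:lin} and analyticity, $\dot s=0$, and then $\dot C_{t_i}=0$. Lemma~\ref{lem:uc} with $m=x^\star$ gives $w=0$. This proves (1).

(2) By (1) and Taylor expansion, the inequality holds near $\mathcal O$. If $\|x\|=1$ and $s\ne0$, then $\mathbf y(x,s)\ne0$, because $\check s$ is analytic and $C_t[x]$ is nonzero near the origin. Compactness and linearity in $s$ give $\|\mathbf y(x,s)\|_2\ge c'\|s\|$ on $\mathcal M$. The inequality therefore holds for large $\|s\|$ as well.

If (2) failed, a sequence in $\mathcal M_0$ would thus converge to a pair $(x,s)\notin\mathcal O$ with the same images as the ground truth. By~\eqref{eq:fourier} at $\tau=0$, the measures $s$ and $s^\star$ have the same mass. Lemma~\ref{lem:tail} then gives $|x|=|x^\star|$ on the rim. So $x$ is admissible, and it has the charge of the fields converging to it. By Theorem~\ref{thm:three}, the two pairs are equivalent. The zero first moments and the unit norms force $(x,s)\in\mathcal O$, a contradiction.

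(3) The RGD map is smooth near $\mathcal O$ and fixes $\mathcal O$ pointwise. Its differential there is $I-\mu\operatorname{Hess}g$. Let $0<\lambda_-\le\lambda_+$ be the extreme eigenvalues of the Hessian on the normal space of $\mathcal O$. For $\mu\le1/\lambda_+$, a point at distance $d$ from $\mathcal O$ is mapped to a point at distance at most $(1-\mu\lambda_-)d+O(d^2)$. For small $d$, this is at most $(1-\mu\lambda_-/2)d$.
\end{proof}

\end{document}
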